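# Minimum Steiner trees with few branching vertices in graphs excluding a topological minor

Claude

*Autonomous unpublished manuscript*

**Abstract**

A branching vertex of a Steiner tree is a non-terminal of degree at least three. This article considers graphs with arbitrary positive edge costs that contain no subdivision of $K_h$. It is shown that if some minimum Steiner tree has at most $k$ branching vertices, then a minimum Steiner tree can be computed in time $f(h,k)\,n^{O(1)}$. The number of terminals, the vertex degrees and the lengths of the paths in the tree are unrestricted. Unless $\mathrm{FPT}=\mathrm{W}[2]$, the result does not extend to all graphs. The proof combines bottleneck Steiner distances with alternative-based tests, and shows that the configurations passing these tests form a sparse system. On the same graphs, the method gives exact fixed-parameter algorithms for Steiner trees with at most $k$ non-terminals and for maximum-weight connected subgraphs with at most $k$ non-positive vertices.

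## 1 Introduction

Call a non-terminal of degree at least three in a Steiner tree a *branching vertex*. Once the branching vertices of an optimal solution are known, the *Steiner tree problem in graphs* (SPG) becomes a minimum spanning tree problem. Accordingly, many reduction techniques try to rule out branching. Rehfeldt and Koch [13, Proposition 5 and Corollary 6] do so for a whole set of non-terminals, by comparing the trees inside it with spanning trees in the bottleneck Steiner distance. Their tests run through all subsets of the boundary and are suggested for sets of two or three vertices.

This raises the question whether an instance that needs little branching is easy, no matter how many paths meet at each branching vertex. Trying all sets of $k$ vertices takes time $n^{O(k)}$. The main result of this article removes $k$ from the exponent for planar graphs, graphs of bounded degree, and every other class that excludes a topological minor.

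**Theorem 1.** *Let $h\ge3$. There is a deterministic algorithm that, given an integer $k\ge2$ and an SPG on an $n$-vertex graph without a subdivision of $K_h$, computes a Steiner tree in time*
$$2^{O_h(k^4\log k)}\,n^{O(1)}.$$
*If some minimum Steiner tree has at most $k$ branching vertices, then the computed tree is minimum. The exponent of $n$ is an absolute constant.*

The algorithm does not verify the hypothesis on $k$. If the hypothesis fails, the output need not be best among the trees with at most $k$ branching vertices. The restriction on the graph cannot be dropped unless $\mathrm{FPT}=\mathrm{W}[2]$, see Proposition 11.

The parameter of Theorem 1 is bounded by each of two standard parameters, and can be arbitrarily smaller than both. The first is the number of terminals, for which the SPG is fixed-parameter tractable on all graphs [5]. The second is the number of all non-terminals in the solution. For this parameter and unit costs, Jones et al. [10] prove tractability on graphs excluding a topological minor and on degenerate graphs, and Suchý [15] gives a polynomial kernel on planar graphs. These methods contract edges between terminals, which is not valid for general costs. For general costs, Dvořák et al. [7] give an approximation scheme on all graphs.

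A recent preprint on Euclidean $k$-Steiner trees [12] also evaluates solutions by bottleneck distances. There, geometry limits the number of edges at Steiner points to $O(k)$. No such limit exists here, and the paths leaving different candidate vertices can cross. Theorem 1 appears to be new already for planar graphs with unit costs.

### 1.1 Notation

The graph is denoted by $G=(V,E)$, with $n:=|V|$, and $V$ carries a fixed linear order. Except in Proposition 11, $G$ contains no subdivision of $K_h$. A set $W\subseteq V$ is *connected* if it is non-empty and induces a connected subgraph. A vertex *touches* $W$ if it lies in $W$ or has a neighbor in $W$. For a symmetric function $\varphi$ on pairs, $\operatorname{mst}_\varphi(X)$ is the weight of a minimum spanning tree of the complete graph on $X$.

Elements of auxiliary rooted trees are called *nodes*, and the root is at the top. An *up-set* is a set of nodes closed under taking ancestors, and ${\uparrow}F$ is the smallest up-set containing $F$. An *antichain* is a set of nodes none of which is an ancestor of another. For a family of sets $D_u$ we write $D_B:=\bigcup_{u\in B}D_u$.

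Throughout, $k\ge2$ and logarithms have base 2. An arithmetic operation on costs counts as one step.

## 2 Reductions for Steiner tree problems in graphs

An SPG consists of a connected graph $G$, costs $c:E\to\mathbb Q_{>0}$ and a set $T\subseteq V$ of at least two terminals. A *Steiner tree* is a subtree containing $T$, and $\mathrm{opt}$ is the minimum cost of such a tree. Let $d$ be the shortest-path distance, extended to sets by taking minima.

For each $B\subseteq V\setminus T$, expanding the edges of a spanning tree into shortest paths gives a Steiner tree of cost at most $\operatorname{mst}_d(T\cup B)$. Call $B$ a *branching set* if
$$1\le|B|\le k\qquad\text{and}\qquad \operatorname{mst}_d(T\cup B)=\mathrm{opt}.$$
Under the hypothesis of Theorem 1, either $\operatorname{mst}_d(T)=\mathrm{opt}$ or a branching set exists.

Section 2.1 turns the search for a branching set into a coverage problem. Sections 2.2 to 2.4 reduce that problem to sparse instances, and Section 2.5 solves these.

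### 2.1 From bottleneck distances to coverage

Let $0=\lambda_0<\dots<\lambda_r$ be the values of $d$ on $V\times V$. For $X\subseteq V$, let $H_i(X)$ be the graph on $X$ that joins the pairs at distance at most $\lambda_i$.

The **cluster tree** $\Gamma$ has a node $p=(K,i)$ for each $i$ and each component $K$ of $H_i(T)$. We write $K_p:=K$ for its *cluster* and $\lambda_p:=\lambda_i$ for its *level*. For $i<r$, the parent of $p$ is the node $(K',i+1)$ with $K\subseteq K'$, and the weight of $p$ is $\mu(p):=\lambda_{i+1}-\lambda_i$. The root has weight zero. There are at most $n^3$ nodes, and the clusters of an antichain are pairwise disjoint.

Each non-terminal $v$ defines the up-set
$$D_v:=\{p\in\Gamma\mid d(v,K_p)\le\lambda_p\}.$$
Let $s(u,v)$ be the least $\lambda_i$ for which $u$ and $v$ are connected in $H_i(T\cup\{u,v\})$. This is the bottleneck Steiner distance [6], taken in the distance network. Measuring the saving over the terminal spanning tree by bottleneck edges is a classical idea, see [17]. The following form is convenient here.

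**Proposition 2.** *For each non-empty $B\subseteq V\setminus T$,*
$$\operatorname{mst}_d(T\cup B)=\mu(\Gamma)+\operatorname{mst}_s(B)-\mu(D_B).\tag{1}$$

*Proof.* Let $m_i$ be the number of components of $H_i(T\cup B)$. By Kruskal's algorithm, the left side equals $\sum_{i<r}(\lambda_{i+1}-\lambda_i)(m_i-1)$. The components that avoid $B$ correspond to the nodes of level $\lambda_i$ outside $D_B$. Over all levels they contribute $\mu(\Gamma\setminus D_B)$. The other components correspond to the components of the graph on $B$ that joins the pairs with $s(u,v)\le\lambda_i$. Together with the term $-1$ they contribute $\operatorname{mst}_s(B)$. $\square$

### 2.2 Alternative-based tests

The minimal nodes of $D_v$ form the antichain
$$L_v:=\{p\in\Gamma\mid d(v,K_p)=\lambda_p\}.$$
For each $p\in L_v$ fix a shortest path from $v$ to $K_p$, called the *leg* of $v$ to $p$. For $p\in D_v$, let $p[v]$ be the node of level $d(v,K_p)$ whose cluster contains the first terminal of $K_p$ nearest to $v$. Then $p[v]$ belongs to $L_v$ and lies at or below $p$.

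Say that $w$ *beats* $v$ at $p$ if $(d(w,K_p),w)$ is lexicographically smaller than $(d(v,K_p),v)$. For a set $C$ of non-terminals define
$$L_v(C):=\{p\in L_v\mid \text{no vertex of $C$ beats $v$ at $p$}\}.$$
Let $p\in D_B$, and let $w\in B$ beat all other vertices of $B$ at $p$. Passing from $p$ to $p[w]$ preserves the distance from $w$ to the cluster and decreases no other distance. Hence
$$p[w]\in L_w(B),\qquad\text{and therefore}\qquad D_B=\bigcup_{v\in B}{\uparrow}L_v(B).\tag{2}$$

The *region* of a node $p$ is
$$R_p:=\{x\in V\mid d(x,K_p)\le\lambda_p/2\}.$$
It is connected, because it contains every shortest path of length at most $\lambda_p$ between terminals of $K_p$. The regions of an antichain are pairwise disjoint, because incomparable nodes satisfy $d(K_p,K_q)>\max\{\lambda_p,\lambda_q\}$. A leg *crosses* $q$ if it meets $R_q$ but does not end in $K_q$.

A set $F\subseteq L_v$ is a **fan** at $v$ if its legs pass the following two tests.

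* **(F1)** Vertices $x,y$ on different legs satisfy $d(x,y)\ge\max\{d(v,x),d(v,y)\}$.
* **(F2)** The nodes crossed by the legs contain no antichain of size $k+1$.

Subsets of fans are fans. Both tests take polynomial time, since the minimal nodes of a subset of $\Gamma$ form a largest antichain in it. If $F$ fails a test, one finds a subset of at most $k+1$ nodes that fails it too.

**Proposition 3.** *If $B$ is a branching set and $v\in B$, then $L_v(B)$ is a fan.*

*Proof.* Let $p\in L_v(B)$, let $t$ be the terminal at which its leg ends, and let $x$ be a vertex of this leg. We first show that for every node $q$,
$$t\notin K_q\ \text{ and }\ d(x,K_q)\le\lambda_q\quad\Longrightarrow\quad d(B,K_q)\le d(x,K_q).\tag{3}$$

In the distance network on $T\cup B$, the edge $\{v,t\}$ is a lightest edge leaving $K_p$. It therefore belongs to a minimum spanning tree, which has weight $\mathrm{opt}$. Subdivide this edge by a copy of $x$. The weight does not change.

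Let $t'\in K_q$ be nearest to $x$, put $\rho:=d(x,t')$, and let $K'\subseteq K_q$ be the cluster of level $\rho$ containing $t'$. As $v,t\notin K'$, the tree path from $t'$ to the copy of $x$ has an edge from $K'$ to $(T\cup B)\setminus K'$. If $d(B,K_q)>\rho$, this edge is longer than $\rho$. Replacing it by $\{x,t'\}$ would give a Steiner tree of cost less than $\mathrm{opt}$. This proves (3).

For (F1), let $y$ lie on the leg to another node $q\in L_v(B)$. Since $d(B,K_q)=\lambda_q$, (3) gives $d(x,K_q)\ge\lambda_q=d(v,K_q)$. Thus
$$d(x,y)\ge d(x,K_q)-d(y,K_q)\ge d(v,y).$$
The inequality $d(x,y)\ge d(v,x)$ follows by symmetry.

For (F2), fix a nearest terminal $t_w$ for each $w\in B$. If the leg to $p$ crosses $q$, then (3) gives a $w\in B$ with $d(w,K_q)\le\lambda_q/2$. Hence $d(t_w,K_q)\le\lambda_q$, that is, $t_w\in K_q$. So the cluster of every crossed node contains one of at most $k$ fixed terminals. $\square$

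By (F1), the legs $Q$ of a fan at $v$ are disjoint apart from $v$. Moreover,
$$\text{a shortest path of $G$ meets at most three of the sets } Q-v.\tag{4}$$
Indeed, suppose it visits vertices $x_1,x_2,x_3,x_4$ of four such sets in this order. Then (F1) gives
$$d(x_1,x_4)=\sum_{i=1}^3d(x_i,x_{i+1})\ge d(v,x_1)+d(v,x_2)+d(v,x_4).$$
Since $d(v,x_2)>0$, this contradicts the triangle inequality.

### 2.3 Counting in graphs without a clique subdivision

Two known results are needed. Every graph of average degree at least $4\kappa$ has a $\kappa$-connected subgraph [11]. Every $10j$-connected graph is $j$-linked, meaning that any $j$ disjoint pairs of vertices can be joined by disjoint paths [16].

Put $\kappa:=5h^2$. In a $\kappa$-connected graph, any $h$ vertices are the principal vertices of a subdivision of $K_h$. To see this, give each of them $h-1$ neighbors of its own among the other vertices, delete the $h$ vertices, and link the neighbors in pairs. Set $\alpha:=16\kappa$. A count related to the next one appears in [10, Lemma 3].

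**Proposition 4.** *Let $U\subseteq V$ and let $\mathcal P$ be a family of disjoint connected sets.*

1. *At most $\alpha(|U|+|\mathcal P|)$ pairs $(v,P)\in U\times\mathcal P$ are such that $v$ touches $P$.*
2. *Suppose that distinct two-element subsets of $U$ are assigned to the sets $P\in\mathcal P$, with both elements touching $P$. Then $|\mathcal P|\le\alpha|U|$.*

*Proof.* 1. At most $|U|$ pairs have $v\in P$. Select each set independently with probability $1/2$. Keep a touching pair $(v,P)$ if $P$ is selected and $v$ lies in no selected set. Each touching pair with $v\notin P$ is kept with probability at least $1/4$.

The kept pairs form a bipartite graph. If it had more than $2\kappa(|U|+|\mathcal P|)$ edges, it would contain a subdivision of $K_h$ with all principal vertices in $U$. Each set used by this subdivision could be replaced by a path inside it, which would give a subdivision of $K_h$ in $G$. Taking expectations, there are at most $|U|+8\kappa(|U|+|\mathcal P|)$ touching pairs.

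2. Join the two vertices assigned to $P$ by a path with interior in $P$. Each vertex is interior to at most one path. Select each path independently with probability $1/2$, and keep a selected path if neither of its ends is interior to a selected path. Each path is kept with probability at least $1/8$. The kept paths form a subdivision of a simple graph on at most $|U|$ vertices. This graph contains no subdivision of $K_h$, so it has at most $2\kappa|U|$ edges. $\square$

Legs of different vertices may intersect, so Proposition 4 does not apply to them directly. The next proposition shows that a bound like (4) can take the place of disjointness. It is an analogue of the linear edge bound for fan-crossing free drawings in the plane [3].

**Proposition 5.** *There is an integer $\beta$, computable from $h$, with the following property. Let $U\subseteq V$, let $\mathcal P$ be a family of disjoint connected sets, and let $\mathcal Q$ be a family of paths, each starting at a vertex of $U$ called its center. Assume that for each center $v$:*

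* *the sets $Q-v$ of its paths are pairwise disjoint, and each meets a member of $\mathcal P$;*
* *each member of $\mathcal P\cup\mathcal Q$ meets at most six of these sets.*

*Then $|\mathcal Q|\le\beta(|U|+|\mathcal P|)$.*

*Proof.* Process the centers one after another. For a path $Q$ with center $v$, follow $Q-v$ to the first vertex that lies in a member of $\mathcal P$ or in the segment of a path with an earlier center. The *segment* of $Q$ is the possibly empty part of $Q-v$ before this vertex. The *parent* of $Q$ is the member of $\mathcal P$ containing the vertex, or the path whose segment contains it. A member of $\mathcal P$ is its own segment.

This defines a forest on $\mathcal P\cup\mathcal Q$ with roots $\mathcal P$. All segments are pairwise disjoint, and every parent has a non-empty segment. The union of the segments of $Q$ and of its parent is connected and is touched by the center of $Q$. The paths along a chain of the forest have distinct centers.

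First, a set $Y$ of nodes has at most
$$6\alpha(2|U|+|Y|)\tag{5}$$
children. To see this, unite the segment of each parent in $Y$ with the segments of its children. The sets obtained from the nodes of even depth are disjoint and connected, and so are those from the nodes of odd depth. A node has at most six children with the same center. Applying Proposition 4(1) to both families gives (5).

Second, repeat the following step as long as possible. Choose a node of $\mathcal Q$ whose longest downward chain in the remaining forest has exactly $2\alpha$ nodes, mark it, and remove it together with its remaining descendants. The segments removed in one step form a connected set touched by at least $2\alpha$ centers. If there are $m$ steps, Proposition 4(1) gives $2\alpha m\le\alpha(|U|+m)$, so $m\le|U|$.

Every path now lies at most $2\alpha$ generations below a marked node or a root. There are at most $|U|+|\mathcal P|$ marked nodes and roots. Applying (5) $2\alpha$ times and summing proves the claim. $\square$

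### 2.4 Reducing to a sparse family

Let $\gamma$ be a positive integer. A family $(D_u)_{u\in U}$ of up-sets in a rooted tree is **$\gamma$-sparse** if the following holds for every $U'\subseteq U$ and every antichain $A$.

* **(S1)** $\sum_{u\in U'}|D_u\cap A|\le\gamma(|U'|+|A|)$.
* **(S2)** If distinct two-element subsets $\{u,v\}\subseteq U'$ can be assigned to the nodes $p\in A$ such that $p\in D_u\cap D_v$, then $|A|\le\gamma|U'|$.

Applying (S1) to the indices in question shows that
$$\text{at most $|A|$ indices $u$ satisfy } |D_u\cap A|\ge2\gamma.\tag{6}$$

The sets $D_v$ of Section 2.1 need not form a sparse family. The two tests repair this.

**Proposition 6.** *Let $\gamma:=k\big(1+8(\alpha+\beta+\alpha\beta)\big)$. For any choice of one fan $F_v$ at each non-terminal $v$, the family $({\uparrow}F_v)$ is $\gamma$-sparse.*

*Proof.* Fix $U'$ and $A$, and put $N:=|U'|$. Call $p\in A$ *exceptional* for $v$ if a leg of $F_v$ crosses $p$. By (F2), each $v$ has at most $k$ exceptional nodes.

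For each pair $(v,p)$ with $v\in U'$ and $p\in A\cap{\uparrow}F_v$, choose a leg $Q_{v,p}$ of $F_v$ ending in $K_p$. For fixed $v$ these legs are distinct. Select each node of $A$ independently with probability $1/(4k)$. Call $v$ *clear* if none of its exceptional nodes is selected. If $v$ is clear and $q\ne p$ is selected, then $Q_{v,p}$ avoids $R_q$.

For (S1), keep $(v,p)$ if $v$ is clear and $p$ is selected. All but at most $kN$ pairs are kept with probability at least $1/(8k)$. By (4), Proposition 5 applies to the legs of the kept pairs and the regions of the selected nodes. Taking expectations, the number of all pairs is at most $kN+8k\beta(N+|A|)$.

For (S2), keep $p$ if it is selected and both vertices $u,v$ assigned to it are clear. All but at most $kN$ nodes are kept with probability at least $1/(8k)$. For a kept node put
$$P_p:=R_p\cup(Q_{u,p}-u)\cup(Q_{v,p}-v).$$
This set is connected and is touched by $u$ and $v$. The region of a kept node meets neither the region nor the two legs of any other kept node.

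Let $\mathcal P$ be a maximal pairwise disjoint subfamily of the sets $P_p$. Proposition 4(2) gives $|\mathcal P|\le\alpha N$. Each remaining kept node has a leg that, without its center, meets a member of $\mathcal P$. Choose one such leg per node. A member of $\mathcal P$ meets the chosen legs only through its own two legs, so by (4) it meets at most six per center. Proposition 5 bounds the number of chosen legs by $\beta(N+\alpha N)$. Taking expectations gives $|A|\le kN+8k(\alpha+\beta+\alpha\beta)N$. $\square$

The fan $L_v(B)$ depends on the unknown set $B$. However, a vertex that takes over many legs from $v$ has a large fan on a known antichain, and by (6) there are few such vertices.

**Proposition 7.** *There is a bound $g=2^{O_h(k^3\log k)}$ such that, for each non-terminal $v$, a list of at most $g$ fans at $v$ with the following property can be computed in time $g\,n^{O(1)}$. For every branching set $B$ containing $v$, some fan in the list contains $L_v(B)$.*

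*Proof.* Let $\gamma$ be as in Proposition 6. The procedure works on states $(C,Z)$ with $v\in C\subseteq V\setminus T$ and $Z\subseteq L_v(C)$. It starts at $(\{v\},\emptyset)$.

1. Suppose $|Z|<2\gamma k$. If $L_v(C)\setminus Z$ is a fan, output it and end this branch. Otherwise find a subset of it that has at most $k+1$ nodes and is not a fan. Continue with $(C,Z\cup\{p\})$ for each node $p$ of the subset.
2. Suppose $|Z|=2\gamma k$. If $|C|=k$, end this branch. Otherwise call a non-terminal $w\notin C$ a *candidate* if $\{p[w]\mid p\in Z'\}$ is a fan at $w$ for some $Z'\subseteq Z\cap D_w$ of size $2\gamma$. Continue with $(C\cup\{w\},\emptyset)$ for each candidate $w$.

The candidates are found by trying all $w$ and all $Z'$. Since $Z$ is an antichain, Proposition 6 and (6) show that there are at most $2\gamma k$ of them. The search tree thus has at most $\big(2\gamma k(k+1)^{2\gamma k}\big)^k$ leaves. As $\gamma=O_h(k)$, the stated bounds follow.

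Now fix $B$. We follow a branch on which $C\subseteq B$ and $Z\cap L_v(B)=\emptyset$. An output on this branch contains $L_v(B)$.

If step 1 gives no output, then by Proposition 3 the chosen subset has a node outside $L_v(B)$, so the branch can be continued. In step 2, some $w\in B$ beats all other vertices of $B$ at $2\gamma$ or more nodes of $Z$. These nodes lie in $L_v(C)\setminus L_v(B)$, so $w$ beats $v$ there and $w\notin C$. In particular $|C|<k$. By (2) and Proposition 3, $w$ is a candidate, and the branch can again be continued. Hence it ends with an output. $\square$

### 2.5 From coverage to vertex prices

In this section $\Gamma$ is any rooted tree with non-negative node weights $\mu$, and $(D_u)_{u\in U}$ is any $\gamma$-sparse family of up-sets in it. Put $\nu:=\max\{|\Gamma|,|U|,4\}$ and
$$\ell:=\lfloor\log\nu\rfloor+1,\qquad a:=4\gamma^2,\qquad b:=6(4\gamma\ell)^{2\gamma+1}.$$
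Partition $\Gamma$ into *heavy paths* by joining each inner node to a child with a largest subtree [14]. The *root path* of a node, which joins it to the root, meets at most $\ell$ heavy paths.

**Proposition 8.** *Let $U'\subseteq U$, and let $X$ be the up-set of all nodes that lie in $D_u$ for at least $b$ indices $u\in U'$. At least half of the indices $u\in U'$ have both of the following properties.*

1. *$D_u\cap X$ has at most $a$ minimal nodes.*
2. *$D_u\setminus X$ meets $D_v$ for at most $4\gamma b^2$ other indices $v\in U'$.*

*Proof.* Put $N:=|U'|$. If $X$ has $m$ minimal nodes, then (S1) gives $bm\le\gamma(N+m)$, so $m\le2\gamma N/b$. Let $J$ be the set of top nodes of the heavy paths meeting $X$. Then $|J|\le2\gamma\ell N/b$.

Suppose that $u$ violates property 1. The minimal nodes of $D_u\cap X$ lie on distinct heavy paths, whose tops belong to $J\cap D_u$. There are more than $(2\gamma)^2$ of these tops. They therefore contain a chain of $2\gamma+1$ nodes or an antichain of $2\gamma$ nodes.

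*Chains.* For $z\in J$, consider the heavy paths, other than that of $z$, which meet the root path of $z$. From each take the highest node off this root path, if there is one. The nodes taken form an antichain $A_z$ of size at most $\ell$.

Let $z$ be the lowest node of the chain for $u$. The minimal nodes belonging to the other $2\gamma$ tops are incomparable with the one belonging to $z$, so they are off the root path of $z$. They thus lie at or below distinct nodes of $A_z$, and $|D_u\cap A_z|\ge2\gamma$. By (6), at most $\ell|J|$ indices fall under this case.

*Antichains.* Select each node of $J$ independently with probability $1/(4\gamma\ell)$. Let $A$ be the antichain of selected nodes without a selected proper ancestor. The $2\gamma$ incomparable tops for $u$ have at most $2\gamma\ell$ proper ancestors in $J$. So they all belong to $A$ with probability at least $\frac12(4\gamma\ell)^{-2\gamma}$. By (6), at most $2(4\gamma\ell)^{2\gamma}|J|$ indices fall under this case.

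Altogether, at most $3(4\gamma\ell)^{2\gamma}|J|\le N/4$ indices violate property 1.

For property 2, let $A$ be the antichain of maximal nodes of $\Gamma\setminus X$. Two sets that share a node outside $X$ share a node of $A$. Take a maximal assignment as in (S2) of pairs from $U'$ to some of the nodes of $A$. It uses at most $\gamma N$ nodes. By maximality, every pair sharing a node of $A$ shares a used node. Each used node lies in fewer than $b$ sets, so there are at most $\gamma Nb^2/2$ such pairs. Hence at most $N/4$ indices violate property 2. $\square$

The next statement is a deterministic form of random separation [2], obtained by hashing modulo primes as in [8].

**Proposition 9.** *For positive integers $m\ge j$ and $g$, one can list $(mg\log\nu)^{O(j)}$ maps $\{1,\dots,\nu\}\to\{0,\dots,g\}$ in time $(mg\log\nu)^{O(j)}\nu^{O(1)}$ such that the following holds. Every partial map that is defined on at most $m$ elements and is non-zero on at most $j$ of them extends to a listed map.*

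*Proof.* The product of the positive differences of at most $m$ elements is at most $\nu^{m^2}$. So one of the first $\lceil m^2\log\nu\rceil+1$ primes divides none of these differences. These primes are bounded by a polynomial in $m\log\nu$. For each of them, list all maps that depend only on the residue and are non-zero on at most $j$ residues. $\square$

**Proposition 10.** *Let $\omega:U\to\mathbb Q$, and let $\varphi$ be a symmetric function on pairs from $U$ with values in $\mathbb Q\cup\{\infty\}$. A set $B\subseteq U$ with $1\le|B|\le k$ that minimizes*
$$\operatorname{mst}_\varphi(B)+\omega(B)-\mu(D_B)\tag{7}$$
*can be found in time $(\gamma k\log\nu)^{O(\gamma^2k)}\nu^{O(1)}$.*

*Proof.* The term $\mu(D_B)$ will be replaced by sums of prices that never exceed it and sometimes attain it.

*Layers.* Put $U_1:=U$. Apply Proposition 8 to $U_i$, and let $X_i$ be its up-set. The indices with both properties form layer $i$, and the others form $U_{i+1}$. There are at most $\ell$ layers, and $X_1\supseteq X_2\supseteq\cdots$. Choose a linear order $\prec$ on $U$ in which earlier layers come first. For $u$ in layer $i$ put
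$$D_u^+:=D_u\cap X_i,\qquad D_u^-:=D_u\setminus X_i,\qquad I_u:=\{v\succ u\mid D_u\cap D_v^-\ne\emptyset\}.$$

At most $4\gamma b^2$ indices $v\succ u$ have $D_v^-$ meeting $D_u^-$. The set $D_u^+$ is a union of at most $a$ root paths. If $v$ is in layer $j$ and $D_v^-$ meets one of these paths, then $D_v$ contains the highest node of the path outside $X_j$. Fewer than $b$ indices of layer $j$ do so. Therefore
$$|I_u|\le4\gamma b^2+a\ell b=(\gamma\ell)^{O(\gamma)}.\tag{8}$$

*Prices.* Let $\chi:U\to\{0,\dots,k\}$, and let $\psi:\Gamma\to\{1,\dots,k\}$ be constant on each heavy path. Call $B\subseteq U$ *colorful* if $\chi$ is injective and non-zero on $B$. For $\chi(u)\ne0$ define
$$Y_u:=\Big(D_u^-\cup\{p\in D_u^+\mid\psi(p)=\chi(u)\}\Big)\setminus\bigcup_{v\succ u,\ \chi(v)\ne0}D_v^-.$$
Suppose $u\prec v$ and $p\in Y_u\cap Y_v$. Then $p\notin D_v^-$, so $p\in D_v^+$. As the sets $X_i$ decrease, also $p\in D_u^+$. It follows that $\chi(u)=\psi(p)=\chi(v)$. Hence every colorful set satisfies
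$$\sum_{u\in B}\mu(Y_u)\le\mu(D_B).\tag{9}$$

*Equality.* Fix $B$ with $|B|\le k$. Let $\chi$ make $B$ colorful and vanish on $I_B\setminus B$. For each of the at most $ak$ minimal nodes $z$ of $D_B^+$, choose $u_z\in B$ with $z\in D_{u_z}^+$.

To each heavy path $\pi$ meeting $D_B^+$ assign a minimal node $z(\pi)$, working from the bottom up. If the lowest node of $\pi\cap D_B^+$ is minimal in $D_B^+$, take this node. Otherwise it has a child in $D_B^+$, which is the top of another heavy path $\pi'$, and we put $z(\pi):=z(\pi')$. In both cases $\pi\cap D_B^+\subseteq D^+_{u_{z(\pi)}}$. Let $\psi$ take the value $\chi(u_{z(\pi)})$ on $\pi$.

For any such $\chi$ and $\psi$, equality holds in (9). Indeed, by the choice of $\chi$, only sets $D_v^-$ with $v\in B$ remove nodes in the definition of $Y_u$ for $u\in B$. If a node $p$ lies in $D_B^-$, it belongs to $Y_v$ for the last $v\in B$ with $p\in D_v^-$. Every other node of $D_B$ belongs to $Y_{u_{z(\pi)}}$, where $\pi$ is its heavy path.

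*Enumeration.* By (8), Proposition 9 yields a list of $(\gamma k\ell)^{O(\gamma k)}$ maps that contains a suitable $\chi$ for every $B$.

Encode $\psi$ by labels in $\{0,\dots,k\}$ on the heavy paths. Label $0$ means that the path takes the value of the heavy path directly above it, or the value $1$ if it contains the root. At most $ak\ell$ heavy paths meet $D_B^+$. Those with the same $z(\pi)$ are consecutive along the root path of this node, so only the highest of them needs a non-zero label. Proposition 9 therefore yields a list of $(\gamma k\ell)^{O(\gamma^2k)}$ maps that contains a suitable $\psi$ for every $B$.

*Optimization.* For each listed pair $(\chi,\psi)$, minimize $\operatorname{mst}_\varphi(B)+\sum_{u\in B}(\omega(u)-\mu(Y_u))$ over the non-empty colorful sets. This is the color-coding recursion for trees [1]. The best value $M(u,S)$ of a tree that contains $u$ and uses each color of $S$ exactly once satisfies
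$$M(u,\{\chi(u)\})=\omega(u)-\mu(Y_u),\qquad M(u,S)=\min\big\{M(u,S_1)+M(v,S_2)+\varphi(u,v)\big\}.$$
The minimum ranges over all partitions $S=S_1\cup S_2$ and all $v$ with $\chi(u)\in S_1$ and $\chi(v)\in S_2$. This takes time $3^k\nu^{O(1)}$.

By (9), no computed value is smaller than the value (7) of the corresponding set. For the pair that suits a minimizer of (7), the computed value is at most the minimum. So the best set over all pairs minimizes (7). $\square$

### 2.6 Combining the techniques

*Proof of Theorem 1.* Compute the lists of Proposition 7. A map $\sigma:V\setminus T\to\{0,\dots,g\}$ selects at each $v$ the fan $F_v$ with number $\sigma(v)$, or the empty fan if there is no such fan. Let $\sigma$ run through the maps of Proposition 9 with $m=j=k$.

For each $\sigma$, the sets $D'_v:={\uparrow}F_v\subseteq D_v$ form a $\gamma$-sparse family with $\gamma=O_h(k)$, by Proposition 6. Apply Proposition 10 to this family, with $\varphi=s$ and $\omega=0$, to obtain a set $B_\sigma$. Among these sets and the empty set, take a set $B'$ that minimizes $\operatorname{mst}_d(T\cup B')$, and return the corresponding Steiner tree.

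If $\operatorname{mst}_d(T)=\mathrm{opt}$, this tree is minimum. Otherwise the hypothesis provides a branching set $B$. For some $\sigma$ we have $L_v(B)\subseteq F_v$ for all $v\in B$, and then $D'_B=D_B$ by (2). Using (1) twice,
$$\begin{aligned}
\operatorname{mst}_d(T\cup B_\sigma)&\le\mu(\Gamma)+\operatorname{mst}_s(B_\sigma)-\mu(D'_{B_\sigma})\\
&\le\mu(\Gamma)+\operatorname{mst}_s(B)-\mu(D'_B)=\mathrm{opt}.
\end{aligned}$$

There are $(kg\log n)^{O(k)}$ maps $\sigma$, and each takes time $(k\log n)^{O_h(k^3)}n^{O(1)}$. Since $(\ln n)^j\le j!\,n$ for every $j\in\mathbb N$, the total time is $2^{O_h(k^4\log k)}n^{O(1)}$. $\square$

The standard reduction from set cover marks the limit of the theorem.

**Proposition 11.** *Let $\mathcal G$ be a subgraph-closed class in which a subdivision of $K_m$ can be constructed in time polynomial in $m$, for every $m$. If an algorithm with the guarantee of Theorem 1 runs in time $f(k)\,n^{O(1)}$ on $\mathcal G$ for a computable $f$, then $\mathrm{FPT}=\mathrm{W}[2]$.*

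*Proof.* Deciding whether a set system has a cover by $k$ sets is $\mathrm W[2]$-hard [4]. Take its incidence graph with the elements as terminals, add a terminal adjacent to all sets, and use unit costs. The non-terminals of a minimum Steiner tree form a minimum cover. So if a cover by $k$ sets exists, a minimum Steiner tree has at most $k$ branching vertices.

A subdivision of this graph that belongs to $\mathcal G$ can be constructed in polynomial time. Split the cost of each edge evenly along its path. This preserves the minimum Steiner trees and their branching vertices. The cost of the tree returned by the algorithm thus decides the set cover instance. $\square$

In particular, if $\mathrm{FPT}\ne\mathrm W[2]$, a class closed under topological minors admits such an algorithm exactly if it is not the class of all graphs.

If all non-terminals of the solution are counted, no assumption on the optimum is needed.

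**Corollary 12.** *On graphs without a subdivision of $K_h$, a cheapest Steiner tree among those with at most $k$ non-terminals can be found, if one exists, in time $k^{O_h(k)}n^{O(1)}$.*

*Proof.* Extend $c$ by zero on the diagonal and by $\Lambda:=1+\sum_{e\in E}c(e)$ on non-adjacent pairs. Then $\operatorname{mst}_c(T\cup B)<\Lambda$ holds exactly if $T\cup B$ is connected. In that case it is the least cost of a tree with this vertex set.

Section 2.1 does not use the triangle inequality, so it applies with $c$ in place of $d$. For a node $p$ other than the root, $K_p$ is now connected in $G$, and $p\in D_v$ implies that $v$ touches $K_p$. By Proposition 4, the family $(D_v)$ is $\alpha$-sparse. Apply (1) and Proposition 10, and treat $B=\emptyset$ separately. $\square$

## 3 Maximum-weight connected subgraph problems

The *maximum-weight connected subgraph problem* (MWCSP), the second problem treated in [13], asks for a connected vertex set of maximum total weight under vertex weights $w:V\to\mathbb Q$. With a bound on the number of non-positive vertices, it becomes a connected coverage problem. Parameterized approximations for connected coverage are studied in [9]. On the graphs considered here, Proposition 10 solves this bounded form of the MWCSP exactly.

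**Corollary 13.** *On graphs without a subdivision of $K_h$, a maximum-weight connected subgraph among those with at most $k$ non-positive vertices can be found in time $k^{O_h(k)}n^{O(1)}$.*

*Proof.* Let $U$ be the set of non-positive vertices. Let $\Gamma$ consist of a root of weight zero with one child for each component of $G-U$, carrying the weight of that component. Let $D_u$ consist of the root and the components touched by $u$. This family is $\alpha$-sparse by Proposition 4.

Put $\omega:=-w$. Put $\varphi(u,v):=0$ if $u$ and $v$ are adjacent or touch a common component, and $\varphi(u,v):=\infty$ otherwise. A non-empty $B\subseteq U$ is the set of non-positive vertices of a connected subgraph exactly if $\operatorname{mst}_\varphi(B)=0$. The best such subgraph contains all components touched by $B$ and has weight $\mu(D_B)-\omega(B)$. Apply Proposition 10, and compare the result with the heaviest component of $G-U$. $\square$

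## 4 Conclusion and outlook

On graphs excluding a topological minor, the superpolynomial part of the effort for finding a minimum Steiner tree can be confined to the number of its branching vertices. The alternative-based tests supply the structural reason. Each concerns the legs of a single vertex, yet the legs that pass them form a sparse system across the whole graph, and sparsity allows the interaction between vertices to be expressed by prices.

The constants in the analysis are far too large for practical use, and no computational claim is made. It remains open whether the dependence on $k$ in Theorem 1 can be made single-exponential, even for planar graphs. Another question is whether Corollary 13 has a version that counts only the non-positive vertices at which a spanning tree of an optimal solution branches.
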